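# Exact Covariance Matching in Gaussian DDPMs with a Fixed Number of Jacobian-Vector Products

Claude

*Autonomous unpublished manuscript*

## Abstract

Each step of a covariance-matched DDPM requires a Gaussian sample whose covariance is available only through matrix-vector products. The Lanczos Gaussian sampler supplies an approximate one, with an error that decays geometrically in the number of products. We show that the error can be made zero on a fixed budget. For a covariance of dimension $d$ and condition number at most $\kappa$, our sampler has exactly the target law and uses $O(\sqrt\kappa\log d)$ products on every run. For nearly isotropic covariances it uses four. When $\kappa\le d^{1-\eta}$ for a fixed $\eta>0$, we prove that total variation error $0.99$ already requires a budget of the same order, so the complexity does not depend on the accuracy. In contrast, applying the square root of the covariance exactly takes at least $d/2-1$ products. More generally, $\mathcal N(0,f(A))$ can be sampled exactly with $o(d)$ products with $A$ if and only if $f$ is a polynomial.

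## 1 Introduction

Akhtar, El Gadarri, Farias and Jozefiak [1] show that a Gaussian Denoising Diffusion Probabilistic Model (DDPM) with $T$ steps has path KL of order $1/T^2$ when each step uses the full posterior covariance $\Sigma$. This matrix is too large to store, but a product $\Sigma v$ costs one Jacobian-vector product of the denoiser. Their Lanczos Gaussian sampler (LGS) uses $m$ such products to approximate $\Sigma^{1/2}Z$, for $Z$ standard Gaussian, with relative error $O(3^{-m})$.

The chain that is run therefore differs from the chain that is analyzed. Since the square root is not a polynomial, one might expect a factor $\log(1/\varepsilon)$ in the cost of any sampler with error $\varepsilon$. But the reverse chain needs only the law of $\Sigma^{1/2}Z$. *Can a small, fixed number of products produce that law exactly?*

**Exact sampling on a fixed budget:** Our main result is that they can. The sampler forms two non-Gaussian candidates and chooses between them with one biased coin, whose bias cancels the error of the candidates identically. It has no rejection loop. In the regime of [1], its budget is $O(\log d)$ products per step, and this falls to five as the step size shrinks.

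**The price of exactness:** We prove a matching lower bound against all adaptive randomized samplers with total variation error $0.99$. *Exactness thus costs only a constant factor.* For fixed positive error we also find the optimal leading constant, and show that LGS needs at least twice the optimal budget. Finally, we characterize the covariances $f(A)$ that can be sampled exactly with a sublinear number of products with $A$.

### 1.1 Related Literature

**Covariance matching.** Reeves and Pfister [2] obtain a $1/T^2$ path KL rate from second-moment matching, with a dimension-dependent constant. The bound of [1] depends on the data only through its radius. Both bounds concern exact Gaussian transitions, which our sampler implements.

**Matrix-free Gaussian sampling.** Krylov and Chebyshev samplers are classical [3–5]. They converge geometrically, and their finite-termination guarantees require up to $d$ products. Query complexity has mostly been studied for products with the *precision* matrix. In that model, Chewi et al. [6] prove an $\Omega(\sqrt\kappa\log d)$ lower bound for $\kappa\le d^{1/5-\delta}$, and Zhou and Suzuki [7] study deterministic query caps. Dogariu [8] finds a sharp threshold for the number of parallel rounds, attained by writing an approximation to $1/x$ as a sum of two squares.

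We use that sum-of-squares device and a simple form of the block Krylov reduction of [6]. Our lower bound needs a different obstruction from theirs, because with covariance products the target function $x$ is already a polynomial.

**Exact simulation.** Rejection sampling and Bernoulli factories [9, 10] achieve exactness at the price of an unbounded running time. This price can be unavoidable. For Lipschitz tilts of a Gaussian accessed through function values, exact sampling has constant expected cost, yet the optimal deterministic budget is $\Theta(\log(1/\varepsilon))$ [11]. We know of no earlier exact sampler for $\mathcal N(0,A)$ whose number of products with $A$ is $o(d)$ on every run.

## 2 Setup and Results

For $d\ge2$ and $\kappa>1$, let $\mathcal M(d,\kappa)$ be the set of symmetric $d\times d$ matrices with $I\preceq A\preceq\kappa I$. A *sampler with budget $m$* is an adaptive randomized algorithm that knows $d$ and $\kappa$ and calls the oracle $v\mapsto Av$ at most $m$ times on every run. As in the analysis of LGS, arithmetic is exact.

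Let $m_\varepsilon(d,\kappa)$ be the least budget $m\ge1$ of a sampler whose output is within total variation distance $\varepsilon$ of $\mathcal N(0,A)$ for every $A\in\mathcal M(d,\kappa)$. Exact sampling is the case $\varepsilon=0$.

Define
$$
\rho=\frac{\sqrt\kappa+1}{\sqrt\kappa-1},\qquad \ell(x)=\frac{\kappa+1-2x}{\kappa-1},\qquad\text{so that}\qquad \frac2{\sqrt\kappa}\le\log\rho\le\frac2{\sqrt\kappa-1}.
$$
Let $\tau_k$ be the shifted Chebyshev polynomial, equal to $\cos(k\arccos\ell(x))$ on $[1,\kappa]$. For $x<1$,
$$
\tau_k(x)=\cosh(k\varphi(x)),\qquad \varphi=\operatorname{arccosh}\ell,\qquad \varphi(0)=\log\rho,\qquad \varphi'(x)=\frac{-1}{\sqrt{(1-x)(\kappa-x)}}. \tag{1}
$$
Both $\tau_k$ and $\tau_k^2$ are convex on $(-\infty,1]$, and $\tau_k(1)=1$. For continuous $f$ on $[1,\kappa]$, we write $\hat f_j=\frac2\pi\int_0^\pi f(\ell^{-1}(\cos\theta))\cos(j\theta)\,d\theta$ for its Chebyshev coefficients.

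### 2.1 Drawing Exact Samples with the Posterior Covariance

Consider a DDPM with step sizes $\beta_t$ and data satisfying $\|x_0\|\le D$. Put
$$
\bar\alpha_t=\prod_{s\le t}(1-\beta_s),\qquad \tilde\beta_t=\beta_t\frac{1-\bar\alpha_{t-1}}{1-\bar\alpha_t},\qquad \gamma_t=\frac{\bar\alpha_{t-1}}{1-\bar\alpha_{t-1}}-\frac{\bar\alpha_t}{1-\bar\alpha_t}.
$$
The mean $\mu^*$ and covariance $\Sigma^*$ of the true reverse kernel $q(x_{t-1}\mid x_t)$ satisfy [1, Section 4]
$$
\Sigma^*(x_t,t)=\frac{\beta_t}{\sqrt{1-\beta_t}}\nabla_x\mu^*(x_t,t)=\tilde\beta_t\big(I+\gamma_t\operatorname{Cov}(x_0\mid x_t)\big). \tag{2}
$$
Thus $\Sigma^*/\tilde\beta_t\in\mathcal M(d,1+\gamma_tD^2)$, and one oracle call is one Jacobian-vector product. Theorem 1 in Section 3 shows that
$$
m_0(d,\kappa)=O\Big(1+\frac{\log d}{\log\rho}\Big).
$$
For $64\times64$ color images ($d=12288$), the budget is $25$ products when $\kappa=2$ and $10$ when $\kappa=1.1$.

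### 2.2 The Optimal Budget

Together with Theorem 6 in Section 4, this gives, for every fixed $\eta>0$ and all $1<\kappa\le d^{1-\eta}$,
$$
m_\varepsilon(d,\kappa)=\Theta_\eta\Big(1+\frac{\log d}{\log\rho}\Big)\qquad\text{uniformly in }\varepsilon\in[0,0.99]. \tag{3}
$$
For $\kappa\ge2$ the right side is $\Theta_\eta(\sqrt\kappa\log d)$. Theorem 9 in Section 5 shows that nothing comparable holds at $\varepsilon=0$ for computing $A^{1/2}Z$, or for sampling from $\mathcal N(0,A^{-1})$.

## 3 The Exact Gaussian Sampler

**Theorem 1.** *Let*
$$
k=\left\lceil\frac{\operatorname{arccosh}\sqrt{4d+3}}{\operatorname{arccosh}\frac{\kappa}{\kappa-1}}\right\rceil\le\left\lceil\frac{\log(16d+12)}{\sqrt2\,\log\rho}\right\rceil .
$$
*There is a sampler with budget $5k$ whose output has law exactly $\mathcal N(0,A)$ for every $A\in\mathcal M(d,\kappa)$. It makes its products in $2k$ sequential rounds and stores $O(1)$ vectors in $\mathbb R^d$.*

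We first solve the problem for a covariance within $O(1/d)$ of a multiple of the identity. We then write a general $A$ as such a covariance plus a sum of two squares of polynomials in $A$.

For the first part, fix a symmetric matrix $\Delta$ with
$$
0\preceq\Delta\preceq\frac{I}{2d+1},\qquad\text{and put}\qquad B=I-\Delta,\qquad g=(\det B)^{-1/2}. \tag{4}
$$

> **Algorithm 1: Exact sample from $\mathcal N(0,2I-\Delta)$**
>
> 1. Draw independent $\zeta_1,\zeta_2,\zeta_3,Z_1,Z_2\sim\mathcal N(0,I)$.
> 2. For $i=1,2,3$, set $s_i=\|\zeta_i\|/\sqrt{\zeta_i^\top B\zeta_i}$, $\;u_i=s_i\zeta_i$ and $w_i=s_i^d$.
> 3. Form the candidates $y_i=Bu_i+Z_i$ for $i=1,2$, and set $r=Z_1-u_1$.
> 4. Set $H=w_1w_3\exp(-\tfrac12r^\top\Delta r)\cos(u_3^\top\Delta r)$.
> 5. Return $y_2$ with probability $\tfrac12+(w_2-1)H$. Otherwise return $y_1$.

The algorithm uses only the four products $\Delta\zeta_1,\Delta\zeta_2,\Delta\zeta_3,\Delta Z_1$. By (4), $1\le w_i\le(1+\frac1{2d})^{d/2}\le e^{1/4}$. Hence
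$$
|(w_2-1)H|\le(e^{1/4}-1)e^{1/2}<0.47,
$$
so Step 5 is always well defined.

**Proposition 2.** *Under (4), the output of Algorithm 1 has law exactly $\mathcal N(0,2I-\Delta)$.*

For bounded measurable $\psi$, let $N(\psi)$ be its mean under the target $\mathcal N(0,I+B)$. The proof rests on two ways of reweighting a candidate to the target. The first is positive but carries the unknown normalization $g$. The second is signed but exactly normalized.

**A positive weight.** The following is the classical formula for the angular part of a Gaussian.

**Lemma 3.** *Let $U\sim\mathcal N(0,B^{-1})$. Then $\mathbb E[w_i\psi(u_i)]=g\,\mathbb E[\psi(U)]$. Consequently $\mathbb E[w_2]=g$ and $\mathbb E[w_2\psi(y_2)]=gN(\psi)$.*

*Proof.* The scalar $s_i$ depends only on the direction of $\zeta_i$. In polar coordinates, the bijection $\zeta_i\mapsto u_i$ therefore has Jacobian $s_i^d=w_i$. Also $\|\zeta_i\|^2=u_i^\top Bu_i$. Changing variables,
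$$
\mathbb E[w_i\psi(u_i)]=(2\pi)^{-d/2}\int\psi(u)e^{-u^\top Bu/2}\,du=g\,\mathbb E[\psi(U)].
$$
The last claim follows because $BU+Z_2\sim\mathcal N(0,B+I)$ when $U$ and $Z_2$ are independent. ∎

**A normalized signed weight.** After the first reweighting, the vector $r$ is independent of $y_1$. We can therefore use it to cancel the normalization without disturbing the candidate.

**Lemma 4.** *$\mathbb E[H\psi(y_1)]=N(\psi)$. In particular, $\mathbb E[H]=1$.*

*Proof.* By Lemma 3 and the Gaussian characteristic function,
$$
\mathbb E\big[w_3\cos(u_3^\top\Delta r)\mid\zeta_1,Z_1\big]=g\exp\big(-\tfrac12r^\top\Delta B^{-1}\Delta r\big).
$$
Since $\Delta+\Delta B^{-1}\Delta=B^{-1}-I$, a second use of Lemma 3 gives
$$
\mathbb E[H\psi(y_1)]=g^2\,\mathbb E\Big[\exp\big(-\tfrac12V^\top(B^{-1}-I)V\big)\,\psi(Y)\Big].
$$
Here $Y=BU+Z_1$ and $V=Z_1-U$, with $U\sim\mathcal N(0,B^{-1})$ independent of $Z_1$.

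The pair $(Y,V)$ is jointly Gaussian, and $\operatorname{Cov}(Y,V)=I-BB^{-1}=0$. So $Y\sim\mathcal N(0,I+B)$ and $V\sim\mathcal N(0,I+B^{-1})$ are independent. Finally,
$$
\mathbb E\exp\big(-\tfrac12V^\top(B^{-1}-I)V\big)=\det\big(I+(B^{-1}+I)(B^{-1}-I)\big)^{-1/2}=\det B=g^{-2}. \qquad∎
$$

*Proof of Proposition 2.* The two candidates have the same law; write $Q(\psi)=\mathbb E[\psi(y_i)]$. The pairs $(w_2,y_2)$ and $(H,y_1)$ are independent. The mean of $\psi$ at the output is therefore
$$
\begin{aligned}
&Q(\psi)+\mathbb E[(w_2-1)\psi(y_2)]\,\mathbb E[H]-\mathbb E[w_2-1]\,\mathbb E[H\psi(y_1)]\\
&\qquad=Q(\psi)+\big(gN(\psi)-Q(\psi)\big)-(g-1)N(\psi)=N(\psi). \qquad∎
\end{aligned}
$$

### 3.1 Proof of Theorem 1

**Splitting the covariance.** Set
$$
\Delta=\frac{\tau_k(A)^2}{2d+1},\qquad P(x)=x-\frac12+\frac{\tau_k(x)^2}{8d+4}.
$$
Then (4) holds, and $A=\frac14(2I-\Delta)+P(A)$.

We claim that $P\ge0$ on all of $\mathbb R$. This is clear for $x\ge\frac12$. Since $\ell(\frac12)=\kappa/(\kappa-1)$, the choice of $k$ gives $\tau_k(\frac12)^2\ge4d+3$. For $x<\frac12$, convexity and $\tau_k(1)=1$ then give $\tau_k(x)^2\ge1+2(1-x)(4d+2)$. Hence $P(x)\ge\frac12$ there.

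A nonnegative real polynomial of degree $2k$ can be written as $P=a^2+b^2$, with real polynomials $a,b$ of degree at most $k$. Let $y_J$ be the output of Algorithm 1, draw independent $G_1,G_2\sim\mathcal N(0,I)$, and return
$$
X=\tfrac12y_J+a(A)G_1+b(A)G_2 .
$$
By Proposition 2, $X\sim\mathcal N(0,A)$.

**Counting products.** Apply $\tau_k(A)$ to $\zeta_1,\zeta_2,\zeta_3,Z_1$ by the three-term recurrence. This takes $4k$ products in $k$ rounds. Because
$$
v^\top\Delta v'=\frac{\langle\tau_k(A)v,\tau_k(A)v'\rangle}{2d+1},
$$
every scalar in Algorithm 1 is now known, and the index $J$ can be drawn. The vector $v=\tau_k(A)u_J$ is also known, and
$$
X=\tfrac12(u_J+Z_J)-\frac{\tau_k(A)v}{4d+2}+a(A)G_1+b(A)G_2 .
$$
This has the form $\sum_{j=0}^kA^jz_j$, where each $z_j$ is a known linear combination of four stored vectors. Horner's rule evaluates it with $k$ more products.

**Bounding $k$.** Put $\varphi_*=\operatorname{arccosh}\frac\kappa{\kappa-1}$. Comparing power series,
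$$
\cosh(\sqrt2\varphi_*)-1\ge2(\cosh\varphi_*-1)=\cosh(\log\rho)-1 .
$$
So $\varphi_*\ge(\log\rho)/\sqrt2$, and the stated bound follows from $\operatorname{arccosh}y\le\log 2y$. ∎

### 3.2 Application to Gaussian DDPMs

**Corollary 5.** *Assume that $\|x_0\|\le D$ and $\gamma_t\le C/T$. The reverse chain with kernels $\mathcal N(\mu^*,\Sigma^*)$ can be simulated exactly with at most*
$$
M=5\left\lceil\frac{\log(16d+12)}{2\log\big(1+2T/(CD^2)\big)}\right\rceil
$$
*Jacobian-vector products per step. In particular, $M=5$ once $T\ge CD^2\sqrt{4d+3}$. If $T\ge CD^2$, an exact variant uses fewer than two products per step on average, and never more than $M+\lceil\log_2 3M\rceil$.*

*Proof.* Apply Theorem 1 to $A=\Sigma^*/\tilde\beta_t$ with $\kappa=1+CD^2/T$, and use $\operatorname{arccosh}(1+y)\ge\log(1+2y)$.

For the variant, first make up to $\lceil\log_23M\rceil$ ordinary rejection trials. Each trial draws $\zeta\sim\mathcal N(0,I)$ and returns $A\zeta$ with probability $\exp(-\frac12\zeta^\top(A-I)\zeta)$, at the cost of one product. An accepted $\zeta$ has law $\mathcal N(0,A^{-1})$, so $A\zeta\sim\mathcal N(0,A)$. If every trial fails, run the sampler of Theorem 1.

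By (2), $\operatorname{tr}(A-I)\le\gamma_tD^2\le1$. A trial therefore succeeds with probability $(\det A)^{-1/2}\ge e^{-1/2}>\frac12$. The mean cost is at most $e^{1/2}+\frac13<2$. ∎

Every guarantee for the ideal Gaussian chain now holds for the chain that is run. For example, under the assumptions of Corollary 5, [1, Theorem 3] bounds its path KL by $\mathrm{KL}(q(x_T)\,\|\,\mathcal N(0,I))+C^3D^6/(2T^2)$, with no additional sampling error.

## 4 The Price of Exactness

We next show that tolerating a large error saves only a constant factor.

**Theorem 6.** *There is an absolute constant $c>0$ such that $L=m_{0.99}(d,\kappa)\log\rho$ satisfies*
$$
(1+L)^4e^{4L}\ge c\,d/\kappa .
$$

For $\kappa\le d^{1-\eta}$ this gives $8L\ge\eta\log d+\log c$. With Theorem 1, it proves (3) for large $d$. For bounded $d$, both sides of (3) are of constant order. When the error is fixed and positive, the leading constant in Theorem 6 is sharp.

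**Proposition 7.** *Fix $\kappa>1$ and $\varepsilon\in(0,0.99]$. As $d\to\infty$,*
$$
m_\varepsilon(d,\kappa)=(1+o(1))\frac{\log d}{4\log\rho}.
$$
*LGS needs at least $(1-o(1))\frac{\log d}{2\log\rho}$ products to achieve the same error on $\mathcal M(d,\kappa)$.*

The proof is in Appendix A.2.

### 4.1 Proof of Theorem 6

On a randomly rotated input, a sampler with budget $m$ gives the eigenspace of $\lambda$ a variance close to $P(\lambda)$, where $P$ has degree at most $2m$ and is nonnegative *on the whole real line*. The target variance $\lambda$ is negative to the left of zero. A polynomial of low degree cannot track it on $[1,\kappa]$ without becoming negative too.

The reduction to polynomials is the following lemma. It adapts [6] and is proved in Appendix A.1.

**Lemma 8.** *Let $\Lambda$ be a fixed symmetric matrix, $O$ a Haar orthogonal matrix, and $X$ the output of a sampler with budget $m$ on $A=O\Lambda O^\top$. On an extension of the probability space there are independent $G_1,\dots,G_{m+1}\sim\mathcal N(0,I)$ such that, almost surely,*
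$$
O^\top X=\sum_{j=1}^{m+1}a_j(\Lambda)G_j
$$
*for some random real polynomials $a_j$ of degree at most $m$.*

Let $m=m_{0.99}(d,\kappa)$, $h=\lfloor\sqrt\kappa\rfloor$ and $n=2m+h-1$. Then $m+1\le n\le\sqrt\kappa(1+L)$. If $n>\sqrt d/24$, then $(1+L)^2\ge d/(576\kappa)$ and we are done. We may therefore assume that $\xi:=12n/\sqrt d\le\frac12$.

**The hard spectrum.** Let $\lambda_0,\dots,\lambda_n$ be the extremal points of $\tau_n$ in $[1,\kappa]$. Let $\Lambda$ have these eigenvalues, with multiplicities $d_i\ge\lfloor d/(n+1)\rfloor\ge d/(4n)$ and eigenprojections $\Pi_i$.

For $K\le N$, the singular values of an $N\times K$ standard Gaussian matrix lie within $\sqrt K+t$ of $\sqrt N$ with probability at least $1-2e^{-t^2/2}$ [12, Theorem II.13]. Take $t=5\sqrt n$, and note that $6\sqrt n\le\xi\sqrt{d_i}$. We apply the bound to each block $\Pi_i[G_1,\dots,G_{m+1}]$, and to each normalized block of an exact sample from $\mathcal N(0,\Lambda)$. The failure probabilities sum to at most $4(n+1)e^{-25n/2}<0.01$.

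The law of $O^\top X$ is within $0.99$ of $\mathcal N(0,\Lambda)$. So with positive probability, for every $i$,
$$
\|\Pi_iO^\top X\|\in(1\pm\xi)\sqrt{d_i\lambda_i}\qquad\text{and}\qquad\|\Pi_iO^\top X\|\in(1\pm\xi)\sqrt{d_iP(\lambda_i)},
$$
where $P=\sum_ja_j^2$. Fix one such outcome. Then $P\ge0$ on $\mathbb R$, $\deg P\le2m$, and
$$
|P(\lambda_i)-\lambda_i|\le16\xi\lambda_i,\qquad i=0,\dots,n. \tag{5}
$$

**Extrapolating past zero.** Let $\omega(x)=(1-\tau_h(x)/\tau_h(0))/x$, a polynomial of degree $h-1$. On $[1,\kappa]$ we have $0\le x\omega(x)\le2$. For $x<0$, convexity of $\tau_h$ and (1) give
$$
\omega(x)\ge-\frac{\tau_h'(0)}{\tau_h(0)}=\frac{h\tanh(h\log\rho)}{\sqrt\kappa}\ge\frac{\tanh1}2\ge\frac13 .
$$

The polynomial $F(x)=(P(x)-x)\omega(x)$ has degree at most $n$, and $|F(\lambda_i)|\le32\xi$ by (5). At any $x<1$, the Lagrange basis polynomials for these nodes have the signs of $\tau_n(\lambda_i)=\pm1$. Hence $|F(x)|\le32\xi\,\tau_n(x)$.

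Take $x=-\sqrt\kappa/n$. Since $P(x)\ge0$, we have $F(x)\ge\sqrt\kappa/(3n)$. By (1) and $\rho^{h-1}\le e^2$, we have $\tau_n(x)\le e\rho^n\le e^3\rho^{2m}$. Therefore
$$
\frac{\sqrt\kappa}{3n}\le384e^3\frac n{\sqrt d}\,e^{2L}.
$$
Squaring and using $n\le\sqrt\kappa(1+L)$ completes the proof. ∎

## 5 Which Gaussians Can Be Sampled Exactly?

We now replace the target by $\mathcal N(0,f(A))$ and keep the oracle $v\mapsto Av$.

**Theorem 9.** *Fix $\kappa>1$ and a continuous $f:[1,\kappa]\to(0,\infty)$.*

1. *If $f$ is a polynomial, then $\mathcal N(0,f(A))$ can be sampled exactly on $\mathcal M(d,\kappa)$ with budget $O_{f,\kappa}(\log d)$.*
2. *If $d\ge3$ and $\hat f_{d-2}\ne0$, then every exact sampler for $\mathcal N(0,f(A))$ on $\mathcal M(d,\kappa)$ has budget at least $d/2-1$. So does every algorithm that returns $f(A)Z$ exactly on input $Z\sim\mathcal N(0,I)$.*

*In particular, exact sampling with budget $o(d)$ is possible if and only if $f$ is a polynomial.*

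By (7) in the appendix, part 2 applies to $\sqrt x$ and to $1/x$ for every $d\ge3$. Thus no method that applies the square root can match Theorem 1.

The proof hides the determinant of a Haar matrix from the algorithm. This is a known device (see [13, 14], and [7] for the precision model), and we claim no novelty for the case $f(x)=1/x$.

*Proof.* Part 1 is trivial for constant $f$. Otherwise, apply Theorem 1 to $f(A)/\min f$. Each product with this matrix costs $\deg f$ products with $A$.

For part 2, suppose the budget $m$ satisfies $2m<d-2$. Either kind of algorithm yields a statistic $S$ with $\mathbb E[S\mid A]=\operatorname{tr}f(A)$, namely $\|X\|^2$ or $Z^\top f(A)Z$. For $n\in\{d-2,d\}$, let $O$ be Haar on $\mathrm O(n)$, put $A_n=\ell^{-1}\big(\frac12(O+O^\top)\big)$, and run the algorithm on $A_n\oplus I_{d-n}$.

Each query can be answered with one product with $O$ and one with $O^\top$. These products impose at most $2m<n$ constraints $Ov_i=v_i'$. As in the proof of Lemma 8, $O$ is conditionally uniform subject to these constraints. Right multiplication by a reflection fixing every $v_i$ preserves this conditional law and changes the sign of $\det O$. Hence $\mathbb E[S\det O]=0$. Since also $\mathbb E\det O=0$,
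$$
\nu_n(f):=\mathbb E[\det O\cdot\operatorname{tr}f(A_n)]=0,\qquad n\in\{d-2,d\}. \tag{6}
$$

To evaluate $\nu_n$, we use three standard facts about Schur functions $s_\lambda$ of the eigenvalues of $O$, for partitions $\lambda$ with at most $n$ parts [15, Chapters I and VII]:

- $\operatorname{tr}O^j=\sum_{0\le i<\min(j,n)}(-1)^is_{(j-i,1^i)}$ for $j\ge1$;
- $\det O\cdot s_\lambda=s_{\lambda+(1^n)}$;
- $\mathbb E s_\lambda$ is $1$ if every part of $\lambda$ is even, and $0$ otherwise.

Since $\operatorname{tr}\tau_j(A_n)=\operatorname{tr}O^j$, they give, for all $j\ge0$,
$$
\nu_n(\tau_j)=(-1)^{n-1}\,\mathbf 1\{j\ge n,\ j\equiv n\ (\mathrm{mod}\ 2)\}.
$$
It follows that $\nu_{d-2}(f)-\nu_d(f)=(-1)^{d-1}\hat f_{d-2}$ for polynomials $f$, and then for continuous $f$ by uniform approximation. This contradicts (6).

For the last claim, a continuous function that is not a polynomial has infinitely many nonzero Chebyshev coefficients. ∎

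## 6 Conclusion

The Gaussian transitions of a covariance-matched DDPM can be sampled exactly with a logarithmic number of Jacobian-vector products, fixed in advance. Given only spectral bounds, with $\kappa\le d^{1-\eta}$, this budget is within a constant factor of what total variation error $0.99$ requires.

Our results assume exact arithmetic and a symmetric matrix with known spectral bounds. The true posterior covariance has these properties, but the Jacobian of a learned network need not. We have run no experiments and make no claim about sample quality.

Three questions remain open:

- **The exact constant.** For fixed $\kappa$, we place $m_0$ asymptotically between $\frac14$ and $\frac5{\sqrt2}$ times $\log d/\log\rho$.
- **Large condition numbers.** Our bounds do not match once $\kappa\ge d^{1-o(1)}$.
- **A trace bound.** Our hard instances have large trace. Under the promise $\operatorname{tr}(A-I)\le1$ used in Corollary 5, a worst-case budget independent of $d$ has not been ruled out.

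## A Omitted Proofs from Section 4

### A.1 Proof of Lemma 8

Let $v_1,\dots,v_m$ be the queries, padded with zeros if necessary, and put $v_{m+1}=X$. Define
$$
S_j=\operatorname{span}\{v_i,Av_i:i\le j\},\qquad K_j=\operatorname{span}\{\Lambda^iG_l:0\le i\le j,\ 1\le l\le j\}.
$$
Let $\mathcal F_j$ be generated by the sampler's random seed, the first $j$ answers, the restriction of $O^\top$ to $S_j$, and $G_1,\dots,G_j$. We construct the $G_j$ inductively so that:

- $O^\top S_j\subseteq K_j$;
- given $\mathcal F_j$, the matrix $O^\top$ is uniform among orthogonal matrices with the given restriction to $S_j$.

Both statements hold for $j=0$.

The vector $v_{j+1}$ is $\mathcal F_j$-measurable. Let $e$ be its component orthogonal to $S_j$. If $e=0$, draw $G_{j+1}$ independently of everything else. Otherwise $O^\top e/\|e\|$ is conditionally uniform on the unit sphere of $(O^\top S_j)^\perp$. Multiply it by an independent chi variable with $d-\dim S_j$ degrees of freedom, and add an independent standard Gaussian vector in $O^\top S_j$. Call the result $G_{j+1}$.

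In both cases $G_{j+1}$ is standard Gaussian and independent of $\mathcal F_j$, and
$$
O^\top v_{j+1}\in K_j+\operatorname{span}\{G_{j+1}\}.
$$
For $j=m$ this is the lemma.

For $j<m$ it gives $O^\top Av_{j+1}=\Lambda O^\top v_{j+1}\in K_{j+1}$. Apart from independent randomness, passing to $\mathcal F_{j+1}$ reveals the value of $O^\top$ at the known vector $v_{j+1}$. It then reveals the value of $O$ at the now known vector $\Lambda O^\top v_{j+1}$. By invariance of Haar measure, each of these conditionings leaves $O$ uniform subject to the constraints revealed so far. This completes the induction. ∎

### A.2 Proof of Proposition 7

The lower bound on $m_\varepsilon$ follows from Theorem 6.

**Upper bound.** Let $\delta=1/\sinh^2(m\log\rho)=1/(\tau_m(0)^2-1)$ and $P(x)=x+\delta\tau_m(x)^2$. For $x<0$, convexity gives $\delta\tau_m(x)^2\ge1-x$. So $P\ge0$ on $\mathbb R$, and $P=a^2+b^2$ with $a,b$ of degree at most $m$. One Horner pass computes
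$$
a(A)G_1+b(A)G_2\sim\mathcal N(0,P(A))
$$
with $m$ products.

The eigenvalues of $A^{-1}P(A)$ are $1+e_i$ with $0\le e_i\le\delta$. Hence
$$
\mathrm{KL}\big(\mathcal N(0,P(A))\,\|\,\mathcal N(0,A)\big)=\tfrac12\sum_i\big(e_i-\log(1+e_i)\big)\le d\delta^2/4 .
$$
By Pinsker's inequality, the total variation error is at most $\delta\sqrt{d/8}$. Therefore
$$
m_\varepsilon(d,\kappa)\le\left\lceil\frac{\operatorname{arcsinh}\big((d/(8\varepsilon^2))^{1/4}\big)}{\log\rho}\right\rceil=(1+o(1))\frac{\log d}{4\log\rho}.
$$

**Lower bound for LGS.** We may assume $m\le\log d/\log\rho$. The output of LGS lies in a Krylov space, so it equals $a(A)Z$ for a random polynomial $a$ of degree less than $m$. The argument of Section 4.1, with $A=\Lambda$ and the single vector $G_1=Z$, gives (5) with $P=a^2$.

Interpolation at the Chebyshev extremal points has Lebesgue constant $O(\log n)$. Hence
$$
\sigma:=\max_{x\in[1,\kappa]}|a(x)^2-x|=O_\kappa(m^2/\sqrt d).
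$$
For large $d$ we have $\sigma<1$, so $a$ has constant sign on $[1,\kappa]$. Changing that sign if necessary, $|a(x)-\sqrt x|\le\sigma$ on this interval. Since $\deg a<m$, the $m$-th Chebyshev coefficient of $\sqrt x$ is at most $2\sigma$ in absolute value.

On the other hand, the Poisson kernel expansion and the identity $\sqrt x=\frac1\pi\int_0^\infty\frac x{x+t}\frac{dt}{\sqrt t}$ give, for $j\ge1$ and $t\ge0$,
$$
\widehat{\Big(\frac1{x+t}\Big)}_j=\frac{2e^{-j\varphi(-t)}}{\sqrt{(1+t)(\kappa+t)}},\qquad
\widehat{\big(\sqrt x\big)}_j=-\frac2\pi\int_0^\infty\frac{\sqrt t\,e^{-j\varphi(-t)}}{\sqrt{(1+t)(\kappa+t)}}\,dt. \tag{7}
$$
By (1), $\varphi(-t)\le\log\rho+t/\sqrt\kappa$. Restricting the integral to $t\le1/j$ shows that its absolute value is $\Omega_\kappa(j^{-3/2}\rho^{-j})$. Taking $j=m$ yields $m^{7/2}\rho^m=\Omega_\kappa(\sqrt d)$, and so $m\ge(1-o(1))\frac{\log d}{2\log\rho}$. ∎
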